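# Estimating Structured Generalized Linear Models from a One-Pass Linear Sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu and Banerjee [2019] proved geometric convergence of sketched projected gradient descent for norm-constrained generalized linear models. Beyond least squares, their method reads the whole design at every step, and their theorem needs a condition on the sketch that, as we show, can force $\Omega(n)$ rows. We remove both restrictions. Suppose the loss is convex, $\beta$-smooth and restricted $\alpha$-strongly convex, and the constraint radius is the norm of the true parameter. For any fixed design and any norm, we give an oblivious linear sketch with $\tilde O((\beta/\alpha)^3\omega^2/\delta^2)$ rows, where $\omega$ is the Gaussian width of the error cone in prediction space. From this sketch, the responses and one stored gradient, an iterative algorithm reaches a constant times the full-data error bound plus $\delta$ times the error of an initial guess. For general norms the algorithm takes exponential time. For sign-invariant and unitarily invariant norms, under restricted eigenvalue and boundedness conditions, we give a polynomial-time algorithm in which $\omega^2$ is replaced by the squared width in parameter space times a condition number of the design. The factor $\omega^2/\delta^2$ is optimal up to logarithms already for the Lasso.

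## 1 Introduction

A generalized linear model (GLM) ties responses to data points $x_i\in\mathbb R^p$ through

$$y_i|x_i\sim\mathbb P(y_i|x_i^T\theta^*),\qquad i=1,\dots,n.\tag{1}$$

When $\theta^*\neq0$ is sparse, low rank or otherwise structured, a standard estimator is

$$\min_{\theta\in\mathcal K}F(\theta)=\sum_{i=1}^n l(x_i^T\theta;y_i),\qquad \mathcal K=\{\theta:R(\theta)\le R(\theta^*)\},\tag{2}$$

where $l$ is a loss and $R$ is a norm that promotes the structure.

For large $n$, one would like to replace the design $X$ by a short sketch $SX$ and never read $X$ again. Gu and Banerjee [2019] proposed sketched projected gradient descent (S-PGD) for this purpose. Their main result is geometric convergence to the statistical error plus a term of order $\delta\|d_n(\theta^*)\|/\sqrt n$, where $d_n(\theta^*)$ is the vector of loss derivatives at $\theta^*$. For the square loss (their Theorem 1), a Gaussian width determines the sketch size.

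For other losses (their Theorem 4), two obstacles remain. S-PGD evaluates $d_n(\theta_t)$, so it needs $X\theta_t$ and must keep $X$. Also, the theorem is conditional on a property of $S$ that can require $\Omega(n)$ rows (Proposition 6).

This paper makes two contributions. The first is a sketch that can be passed through a nonlinearity. From a linear sketch of $u\in\mathbb R^n$, we estimate $f(u)$ for arbitrary coordinatewise Lipschitz functions $f_i$ with $f_i(0)=0$. Outside an event of small probability, the estimate equals an unbiased one whose variance in every direction is inversely proportional to the sketch size, up to logarithms (Lemma 1).

The second is a convergence theory built on this sketch. Under the curvature assumption $\alpha\le l''\le\beta$ and the restricted eigenvalue condition of Gu and Banerjee, we obtain with high probability

$$\|\hat\theta-\theta^*\|\le\frac{\delta\|d_n(\theta^*)\|+C\xi}{\alpha\sqrt{n\kappa_n}}\qquad\text{with}\qquad m=\tilde O\Big(\frac{\beta^3}{\alpha^3}\cdot\frac{\omega^2}{\delta^2}\Big)\text{ rows}.\tag{3}$$

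Here $\kappa_n$ is the restricted eigenvalue, $\omega$ is the Gaussian width in their Theorem 1, and $\xi/\alpha$ is the usual prediction error bound for the exact solution of (2). The design is read once, and no hypothesis on the sketch is left unverified.

Bound (3) holds for every norm, using an exponential-time search (Theorem 3). For sign-invariant and unitarily invariant norms, such as the $L_1$, group, $k$-support and nuclear norms, it holds in polynomial time with a width that also involves the conditioning of $X$ (Theorem 2). Each additional gradient evaluation, with a further copy of the sketch, multiplies the sketching error by $\delta$ (Corollary 4). For the square loss our method reduces to known ones; the advance is for nonquadratic losses.

Section 2 gives background and earlier work, and Section 3 describes the sketch and the algorithms. Sections 4 and 5 treat invariant norms and general norms. Section 6 compares with S-PGD, and Section 7 concludes. All proofs are in the appendix.

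**Notations:** $X$ has rows $x_i^T$, and $d_n(\theta)=[l'(x_i^T\theta;y_i)]_{i=1}^n$, so $\nabla F=X^Td_n$. The Euclidean or Frobenius norm is $\|\cdot\|$, with unit ball $B_n$ and unit sphere $\mathbb S^{n-1}$. Absolute constants are written $C$. The data are fixed and, except in Proposition 5, formal statements concern only the randomness of the sketch. With $\eta$ the failure probability, $\tilde O(x)$ means at most $Cx\log^5(2npx/\eta)$.

## 2 Background and Related Work

### 2.1 Sketched Projected Gradient Descent (S-PGD)

S-PGD draws one matrix $S\in\mathbb R^{m\times n}$. It moves along $-(SX)^TS\,d_n(\theta_t)$ and projects onto $\mathcal K$. For the square loss, $Sd_n(\theta)=SX\theta-Sy$ is available from the sketch. For a nonlinear $l'$ there is no such identity.

### 2.2 Gaussian Sketch and CountSketch

A Gaussian sketch with $m_0$ rows has independent $\mathcal N(0,1/m_0)$ entries. A CountSketch on $I\subseteq[n]$ [Charikar *et al.*, 2004] has, independently for each $i\in I$, one random sign in a uniformly random row of column $i$. All its other entries are zero. If it has $M$ rows and $a,v$ are supported on $I$, expanding the square gives

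$$\mathbb E\langle Aa,Av\rangle=\langle a,v\rangle,\qquad \operatorname{Var}\langle Aa,Av\rangle\le\frac2M\sum_{i\ne j}a_i^2v_j^2.\tag{4}$$

### 2.3 Gaussian Width

The Gaussian width of a set is $w(\mathcal A)=\mathbb E\sup_{a\in\mathcal A}\langle g,a\rangle$, with $g$ standard Gaussian. We use two standard facts [Vershynin, 2018]. The Sudakov–Fernique inequality gives $w(X\mathcal A)\le\|X\|_{op}w(\mathcal A)$. Sudakov's inequality gives $a\sqrt{\log N}\le Cw(\mathcal A)$ if $\mathcal A$ contains $N$ points at mutual distance at least $a$.

### 2.4 Related Work

Sketch sizes governed by Gaussian width go back to [Pilanci and Wainwright, 2015] for constrained least squares. The iterative Hessian sketch [Pilanci and Wainwright, 2016; Tang *et al.*, 2017] reaches full-data accuracy for that loss, using an exact gradient in each round. The Newton sketch [Pilanci and Wainwright, 2017] covers GLMs, but sketches a reweighted design anew in each iteration.

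Most one-time summaries for nonquadratic losses have at least $p$ rows. This holds for the oblivious sketches of [Munteanu *et al.*, 2021; 2023], the turnstile sampler of [Munteanu and Omlor, 2024] and the sparsifiers of [Jambulapati *et al.*, 2024]. Mahabadi *et al.* [2022] run $T$ steps of stochastic gradient descent from a one-pass sketch, with a fresh sampler for each step and about $Tp^2$ words of memory.

The closest result is that of Mai *et al.* [2023]. For $s$-sparse regression with $\ell_p$ or hinge-like losses, including the logistic loss, they obtain sketches with a number of rows nearly linear in $s$. They approximate the loss value and need no curvature assumption, but their decoder is a nonconvex minimization over sparse vectors. They also show that row sampling can need $\Omega(n)$ rows. To our knowledge, for arbitrary fixed designs, no earlier one-pass sketch with $o(p)$ rows covered general norms and general smooth losses, and none had a polynomial-time decoder for sparse logistic regression.

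Several of our tools are borrowed. Subsampling combined with heavy hitters is due to [Indyk and Woodruff, 2005], and its recursive form to [Braverman and Ostrovsky, 2010]. Trading precision against sampling rate in a telescoping sum is the principle of multilevel Monte Carlo [Giles, 2008]. The subproblem in Algorithm 1 follows the iterative Hessian sketch, and our matrix aggregation rule is from [Minsker, 2018]. Algorithm 2 combines local packings [Birgé, 1983; Neykov, 2023] with median-of-means comparisons [Lugosi and Mendelson, 2020].

## 3 Sketched Iterative Algorithms

Fix a center $b\in\mathbb R^n$, chosen independently of the sketch, as an initial guess for $X\theta^*$. Let $\beta$ be the Lipschitz constant of $l'$, and define

$$c_i=l'(b_i;y_i),\qquad f_i(s)=l'(b_i+s;y_i)-c_i,\qquad \phi_i(s)=f_i(s)-\beta s.$$

With $u(\theta)=X\theta-b$, and with $f,\phi$ acting coordinatewise,

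$$d_n(\theta)=c+f(u(\theta))=c+\beta u(\theta)+\phi(u(\theta)).\tag{5}$$

One pass over the data computes $SX$, $Sb$ and $\mu=X^Tc$. Afterwards the algorithms use only these, the description of $S$ and the scalar functions $f_i$. In particular, they can form $Su(\theta)$ for any $\theta$.

The matrix $S$ stacks a Gaussian sketch $G$ and independent *blocks*. To define a block, pad with zero rows so that $n=2^\Lambda$, and fix an integer $h$ and an odd integer $q$. Let $I_0=[n]$. Obtain $I_\ell$ by splitting $I_{\ell-1}$ into consecutive pairs and keeping one element of each pair by a fair coin. For $\ell=0,\dots,\Lambda$, draw independent CountSketches $A_\ell,H_{\ell,1},\dots,H_{\ell,q}$ on $I_\ell$, each with $16h$ rows. The block has $16h(q+1)(\Lambda+1)$ rows.

Given the sketch of a vector $u$ and functions $f_i$, a block is decoded in three steps.

1. Set $U=2\operatorname{med}_j\|H_{0,j}u\|$. For $i\in I_\ell$, set $\hat u_i^\ell=\operatorname{med}_j(H_{\ell,j}^TH_{\ell,j}u)_i$.
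2. For $\ell<\Lambda$, soft-threshold: $\tilde u_i^\ell=\operatorname{sign}(\hat u_i^\ell)\big(|\hat u_i^\ell|-U/\sqrt{2^\ell h}\big)_+$. Set $\tilde u^\Lambda=\hat u^\Lambda$ and $\tilde u^{-1}=0$.
3. Set $\nu_i^\ell=2^\ell\big(f_i(\tilde u_i^\ell)-f_i(\tilde u_i^{\ell-1})\big)$ on $I_\ell$ and zero elsewhere. Set $z=\sum_\ell A_\ell^TA_\ell\nu^\ell$.

The output is $Y=X^Tz=\sum_\ell(A_\ell X)^TA_\ell\nu^\ell$, which is computable from the sketch.

**Lemma 1** *Fix $u\in\mathbb R^n$ and $\beta$-Lipschitz functions $f_i$ with $f_i(0)=0$. Let $h,q\ge C\log(2n/\eta_0)$, where $0<\eta_0<1$. There is a random vector $\bar z$, determined by the block, such that*

$$\mathbb E\bar z=f(u),\qquad \operatorname{Cov}(\bar z)\preceq\frac{50(\Lambda+1)\beta^2\|u\|^2}{h}\,I_n.$$

*With probability at least $1-\eta_0$, we have $z=\bar z$ and $\|u\|\le U\le3\|u\|$.*

The reason is a balance between levels. Subsampling at level $\ell$ multiplies variance by $2^\ell$, but it acts only on a correction whose square is of order $2^{-\ell}\|u\|^2/h$.

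The outputs of blocks may be heavy tailed, so we aggregate them robustly. For vector parameters we take the coordinatewise median. For matrix parameters we take $\frac1{k\tau}\sum_{j=1}^k\psi(\tau Y_j)$, where $\psi(x)=\log(1+x+x^2/2)$ acts on singular values and $\tau$ is given in Appendix A.3. Blocks are arranged in groups, one group per iteration.

**Algorithm 1: One-Pass Sketched Descent**

> Set $g_0=0$. For $t=1,\dots,T$:
>
> 1. Choose $\theta_t\in\operatorname{argmin}_{\theta\in\mathcal K}\ \frac\beta2\|GX\theta-Gb\|^2+\langle\mu+g_{t-1},\theta\rangle$.
> 2. Decode the blocks of group $t$ at $u(\theta_t)$ with the functions $\phi_i$. Aggregate the outputs into $g_t$.

For a general norm we apply the median to loss differences instead. Write $\|v\|_G=\|GXv\|$, and let $\chi$ be the condition number defined in Section 4. Let $Y_{t,j}(\theta)$ be the output of block $j$ of group $t$ at $u(\theta)$, with the functions $f_i$.

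**Algorithm 2: One-Pass Sketched Net Search**

> Compute $\theta_1$ as in Algorithm 1. Obtain $U$ for $u(\theta_1)$ from a separate block, and set $r_1=6\chi U$. If $r_1=0$, keep $\theta_t=\theta_1$ for all $t$. Set $\gamma=1/(16\sqrt\chi)$ and $J=\lceil3200\chi\rceil$. For $t=1,\dots,T-1$:
>
> 1. Let $N_t$ be a maximal $\gamma r_t$-separated subset, in $\|\cdot\|_G$, of $\{\theta\in\mathcal K:\|\theta-\theta_t\|_G\le2r_t\}$.
> 2. For $\theta=\theta_t+v\in N_t$, set $D_t(\theta)=\langle\mu,v\rangle+\operatorname{med}_j\frac1J\sum_{i=1}^J\langle Y_{t,j}(\theta_t+\frac iJv),v\rangle$.
> 3. Let $\theta_{t+1}$ minimize $D_t$ over $N_t$, and set $r_{t+1}=r_t/2$.

## 4 Sign-Invariant and Unitarily Invariant Norms

Let $\mathcal C$ be the closed cone generated by $\mathcal K-\theta^*$. We use the following assumptions.

**Assumption 1** *(Convexity and Smoothness) Each $l'(\cdot;y_i)$ is nondecreasing and $\beta$-Lipschitz on $\mathbb R$.*

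**Assumption 2** *(Restricted Strong Convexity) For some $0<\alpha\le\beta$ and all $\theta\in\mathcal K$,*

$$\langle d_n(\theta)-d_n(\theta^*),X(\theta-\theta^*)\rangle\ge\alpha\|X(\theta-\theta^*)\|^2.$$

**Assumption 3** *(Restricted Eigenvalue and Boundedness) For some $\kappa_n,L_n>0$, we have $\|Xv\|^2\ge n\kappa_n\|v\|^2$ for $v\in\mathcal C$, and $\|Xv\|^2\le nL_n\|v\|^2$ for all $v$.*

The algorithms are given $\mathcal K$, these constants and a bound on the relevant width. Put

$$\chi=\beta/\alpha,\qquad u^*=X\theta^*-b,\qquad \xi=\sup_{e\in X\mathcal C\cap B_n}|\langle d_n(\theta^*),e\rangle|.$$

By first-order optimality and Assumption 2, the exact solution of (2) has prediction error at most $\xi/\alpha$. This is our full-data benchmark. It is the two-sided form of the statistical term in [Gu and Banerjee, 2019].

Gu and Banerjee assume $\alpha\le l''\le\beta$ on the interval of attainable predictions of each row. In that case, continue $l'$ outside this interval with slope $\beta$, which changes nothing on $\mathcal K$ and costs one stored number per row. Assumptions 1 and 2 then hold. Taking $b_i$ to be the zero of $l'(\cdot;y_i)$ gives $\mu=0$ and

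$$\|u^*\|\le\|d_n(\theta^*)\|/\alpha.\tag{6}$$

### 4.1 Convergence of Sketched Descent

A norm on vectors is *sign-invariant* if changing the signs of coordinates preserves it. A norm on $d_1\times d_2$ matrices, with $p=d_1d_2$, is *unitarily invariant* if multiplying by orthogonal matrices on either side preserves it.

**Theorem 2** *Let Assumptions 1–3 hold, and let $R$ be sign-invariant or unitarily invariant. Let $\delta,\eta\in(0,1/2]$, $T=1+\lceil4\chi\log(4/\delta)\rceil$ and*

$$W\ge\max\{1,\sqrt{L_n/\kappa_n}\;w(\mathcal C\cap B_p)\}.$$

*With $m=\tilde O(\chi^3W^2/\delta^2)$ rows in total, Algorithm 1 satisfies, with probability at least $1-\eta$ and for all $1\le t\le T$,*

$$\|X(\theta_t-\theta^*)\|\le\Big[2\Big(1-\frac1{4\chi}\Big)^{t-1}+\frac\delta2\Big]\|u^*\|+\frac{5\xi}\alpha.\tag{7}$$

*In particular, $\|X(\theta_T-\theta^*)\|\le\delta\|u^*\|+5\xi/\alpha$.*

The rate does not involve $m/n$ or $L_n/\kappa_n$. Apart from $T$ convex quadratic programs over $\mathcal K$, decoding takes $\tilde O(\chi n+mp)$ operations for vectors and $\tilde O(m(n+p^{3/2}))$ for matrices.

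The programs need not be solved exactly. If each objective $Q_t$ satisfies $\langle\nabla Q_t(\theta_t),\theta_t-\theta\rangle\le\zeta$ for all $\theta\in\mathcal K$, then (7) increases by at most $5\chi\sqrt{\zeta/\beta}$. So the method runs in polynomial time whenever $R$ and $l'$ can be evaluated in polynomial time.

**Example (Sparse Logistic Regression):** Take $R=\|\cdot\|_1$, labels $y_i=\pm1$ and $b=0$. Then $\beta=1/4$, $\mu=-X^Ty/2$ and $f_i(s)=\frac12\tanh(s/2)$, so even the labels can be discarded. For $s$-sparse $\theta^*$ we have $w^2(\mathcal C\cap B_p)=O(s\log(ep/s))$ [Chandrasekaran *et al.*, 2012]. Hence $\tilde O(\chi^3(L_n/\kappa_n)\,s\log(ep/s)/\delta^2)$ rows give prediction error $\delta\|X\theta^*\|+5\xi/\alpha$. Here $\alpha$ is the average curvature in Assumption 2, rather than the smallest value of $l''$.

**Example (Low-Rank GLMs):** For the nuclear norm and $\theta^*$ of rank $r$, the squared width is $O(r(d_1+d_2))$ [Chandrasekaran *et al.*, 2012]. So $\tilde O(\chi^3(L_n/\kappa_n)\,r(d_1+d_2)/\delta^2)$ rows suffice.

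## 5 General Norms

The next theorem needs neither invariance nor Assumption 3. Throughout, let

$$\omega\ge\max\{1,\,w(X\mathcal C\cap\mathbb S^{n-1})\}.$$

**Theorem 3** *Let $R$ be any norm, and let Assumptions 1 and 2 hold. Let $\delta,\eta\in(0,1/2]$ and $T=7+\lceil\log_2(\chi/\delta)\rceil$. With $m=\tilde O(\chi^3\omega^2/\delta^2)$ rows in total, Algorithm 2 satisfies, with probability at least $1-\eta$ and for all $1\le t\le T$,*

$$\|X(\theta_t-\theta^*)\|\le\max\{2^{7-t}\chi,\delta\}\,\|u^*\|+\frac{96\xi}\alpha.\tag{8}$$

Taking $t=T$ and using (6) and the restricted eigenvalue condition gives (3). The nets can be exponentially large, so this theorem bounds the sketch size and gives no polynomial running time.

A few gradient evaluations remove the remaining sketching error.

**Corollary 4** *In the setting of Theorem 2 or 3, apply $P$ independent copies of the sketch to $X$ in the first pass. With $P-1$ further passes, each computing one prediction vector and one gradient, we obtain $\hat\theta$ such that, with probability at least $1-P\eta$,*

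$$\|X(\hat\theta-\theta^*)\|\le\delta^P\|u^*\|+C\xi/\alpha.$$

For example, suppose (6) holds, $\|d_n(\theta^*)\|=O(\sigma\sqrt n)$ and $\xi=O(\sigma\omega)$, as is typical for $\sigma$-sub-Gaussian noise. If $n\ge16\omega^2$, two passes and $\tilde O(\chi^3\omega\sqrt n)$ rows give the full-data error $O(\sigma\omega/\alpha)$.

With one pass, the dependence on $\omega$ and $\delta$ cannot be improved beyond logarithms. We adapt the Fano argument of [Pilanci and Wainwright, 2016] to estimators that keep all of $y$.

**Proposition 5** *Let $X$ have independent standard Gaussian entries, and let $y=X\theta^*+\varepsilon$ with independent $\varepsilon\sim\mathcal N(0,I_n)$. Suppose $4s\le p$, $s\log(p/s)\ge C$, and $S$ is independent of the data with $m\le s\log(p/s)/(C\delta^2)$ rows. For every estimator based on $(S,SX,y,\|\theta^*\|_1)$, there is an $s$-sparse $\theta^*$ with $\mathbb P(\|\hat\theta-\theta^*\|>\delta)\ge1/2$.*

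In this model with large $n$, we have $\chi=1$ and may take $\omega^2=O(s\log(p/s))$. Bound (3) is then $O(\delta)$, so the upper and lower bounds match up to logarithms.

## 6 Comparison with S-PGD

Theorem 4 of Gu and Banerjee requires their Assumption 4. Read for unit vectors $u\in X\mathcal C$, it implies

$$|u^TD(S^TS-I_n)Du|\le\frac{\alpha}{3\beta}\quad\text{for all diagonal }D\text{ with entries in }[\alpha/\beta,1].\tag{9}$$

**Proposition 6** *Let $\beta\ge8\alpha$. If a matrix $S\in\mathbb R^{m\times n}$ satisfies (9) for a unit vector $u$, then $m>1/(2\|u\|_\infty^2)$.*

Thus a single unit vector in $X\mathcal C$ with entries $O(1/\sqrt n)$ forces $m=\Omega(n)$, whatever the sketch. Our analysis controls only the nonlinear images that the iterates produce, rather than all diagonal rescalings.

If the products $X\theta_t$ are allowed, as they are in S-PGD, then convex programming suffices for every norm.

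**Proposition 7** *Let $R$ be any norm, and let Assumptions 1 and 2 hold. In Algorithm 1, use $g_t=(G_tX)^TG_t\phi(u(\theta_t))$ with independent Gaussian sketches $G_t$. With $\delta,\eta,T$ as in Theorem 2 and $\tilde O(\chi^3\omega^2/\delta^2)$ rows in total, (7) holds with probability at least $1-\eta$.*

## 7 Conclusion

For smooth convex losses with restricted strong convexity, a structured GLM can be estimated from a one-pass linear sketch whose size is set by a Gaussian width. Decoding takes polynomial time for sign-invariant and unitarily invariant norms under Assumption 3. We do not know whether efficient one-pass decoding at this size is possible for every norm, or what the correct power of $\beta/\alpha$ is.

## A Proofs

### A.1 Two Tools

*Medians.* Suppose that each of an odd number $k$ of independent estimates misses an interval with probability at most $1/8$. By Hoeffding's inequality, their median misses it with probability at most $e^{-k/4}$.

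**Lemma 8** *Fix $z_0\in\mathbb R^n$ and $\epsilon,\eta\in(0,1)$. A Gaussian sketch $G$ with $m_0\ge C(\omega^2+\log(1/\eta))/\epsilon^2$ rows satisfies, with probability at least $1-\eta$,*

$$|\langle Ga,Ga'\rangle-\langle a,a'\rangle|\le\epsilon\|a\|\|a'\|\qquad\text{for all }a,a'\in X\mathcal C\cup\{z_0\}.\tag{10}$$

*Proof.* Theorem 1.4 of [Liaw *et al.*, 2017] states that, for bounded $\mathcal A$, with probability at least $1-e^{-t^2}$,

$$\sup_{a\in\mathcal A}\big|\|Ga\|-\|a\|\big|\le C\big(w(\mathcal A)+t\sup_{a\in\mathcal A}\|a\|\big)/\sqrt{m_0}.$$

Let $\mathcal A$ consist of all $\pm a\pm a'$ with $a,a'$ unit vectors in $X\mathcal C\cup\mathbb Rz_0$. It has radius at most $2$ and width at most $C\omega$. Polarization gives (10). ∎

### A.2 Proof of Lemma 1

The case $u=0$ is trivial, so assume $u\ne0$. The set $I_\ell$ contains one uniform index from each dyadic interval of length $2^\ell$, independently across intervals. Hence

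$$\mathbb P(i\in I_\ell)=2^{-\ell},\qquad \mathbb P(i,j\in I_\ell)\le4^{-\ell}\quad(i\ne j).\tag{11}$$

Since $|I_\Lambda|=1$, the last level has no collisions, and $\tilde u_i^\Lambda=u_i$ for $i\in I_\Lambda$.

*Step 1: a good event.* By (4) and Chebyshev's inequality, $\|H_{0,j}u\|^2$ lies in $[\frac12,\frac32]\|u\|^2$ except with probability $1/(2h)\le1/8$. So, except with probability $e^{-q/4}$,

$$\|u\|\le U\le\sqrt6\,\|u\|.\tag{12}$$

Fix $\ell<\Lambda$. Put $\lambda_\ell=\|u\|/\sqrt{2^\ell h}$ and $Z=\sum_{j\in I_\ell}\min\{u_j^2/\lambda_\ell^2,1\}$. This is a sum of independent $[0,1]$ variables, one per dyadic interval, with mean at most $h$. By Chernoff's bound, $Z\le2h$ except with probability $e^{-h/3}$.

Condition on such an $I_\ell$, and fix $i\in I_\ell$ and one CountSketch $H$ on $I_\ell$. Call $j\in I_\ell$ heavy if $|u_j|>\lambda_\ell$, and light otherwise. Each heavy $j\ne i$ shares the row of $i$ with probability $1/(16h)$. The light indices contribute to $(H^THu)_i-u_i$ a centered variable with variance at most $\sum_{j\text{ light}}u_j^2/(16h)$. A union bound and Chebyshev's inequality give

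$$\mathbb P\big(|(H^THu)_i-u_i|>\lambda_\ell\big)\le Z/(16h)\le1/8.$$

Taking medians and using $\sum_\ell|I_\ell|\le2n$, we see that (12) and

$$|\hat u_i^\ell-u_i|\le\lambda_\ell\qquad(\ell<\Lambda,\ i\in I_\ell)\tag{13}$$

all hold except with probability $\Lambda e^{-h/3}+(2n+1)e^{-q/4}\le\eta_0$.

*Step 2: definition of $\bar z$.* Modify the decoder in two ways. If (12) fails, replace $U$ by $\|u\|$. If (13) fails for a pair $(\ell,i)$, replace $\tilde u_i^\ell$ by $u_i$. Call the resulting quantities $\bar u^\ell,\bar\nu^\ell,\bar z$. On the good event, $\bar z=z$.

Soft-thresholding at a level at least as large as the error gives a value between $0$ and the true value, within twice the threshold of it. Therefore, on every outcome,

$$\bar u_i^\ell\text{ lies between }0\text{ and }u_i,\qquad |\bar u_i^\ell-u_i|^2\le24\lambda_\ell^2\quad(\ell<\Lambda).\tag{14}$$

Moreover, $\bar u^\ell$ is measurable with respect to the $\sigma$-field $\mathcal F_\ell$ generated by the sets $I_k$ and the matrices $H_{k,j}$ with $k\le\ell$.

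*Step 3: an orthogonal decomposition.* Fix $a\in\mathbb R^n$. For $i\in I_\ell$, let $\rho_i^\ell=f_i(u_i)-f_i(\bar u_i^\ell)$. Then $\rho^{-1}=f(u)$, $\rho^\Lambda=0$ and $\bar\nu_i^\ell=2^\ell(\rho_i^{\ell-1}-\rho_i^\ell)$. Summation by parts gives

$$\langle a,\bar z-f(u)\rangle=\sum_{\ell=1}^\Lambda M_\ell+\sum_{\ell=0}^\Lambda E_\ell,$$

where

$$M_\ell=2^\ell\sum_{i\in I_\ell}a_i\rho_i^{\ell-1}-2^{\ell-1}\sum_{i\in I_{\ell-1}}a_i\rho_i^{\ell-1},\qquad E_\ell=\langle A_\ell a,A_\ell\bar\nu^\ell\rangle-\langle a,\bar\nu^\ell\rangle.$$

Given $\mathcal F_{\ell-1}$, the variable $M_\ell$ is a sum over the pairs $\{i,j\}$ of $I_{\ell-1}$ of the terms $\pm2^{\ell-1}(a_i\rho_i^{\ell-1}-a_j\rho_j^{\ell-1})$, with independent fair signs. So the $M_\ell$ are martingale differences. By (11) and (14),

$$\mathbb EM_\ell^2\le2\cdot4^{\ell-1}\cdot2^{-(\ell-1)}\|a\|^2\cdot24\beta^2\lambda_{\ell-1}^2=48\beta^2\|a\|^2\|u\|^2/h.$$

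Given $\mathcal F_\Lambda$, the $E_\ell$ are independent and centered. By (14), $|\bar\nu_i^\ell|\le2^\ell\beta|u_i|$. Hence (4) and (11) give

$$\mathbb EE_\ell^2\le\frac1{8h}\sum_{i\ne j}\mathbb P(i,j\in I_\ell)\,a_i^2\,4^\ell\beta^2u_j^2\le\frac{\beta^2\|a\|^2\|u\|^2}{8h}.$$

All the terms are centered and mutually orthogonal. Adding their variances proves the lemma. ∎

### A.3 Proofs of Theorem 2 and Proposition 7

The following lemma explains why the two aggregation rules suffice.

**Lemma 9** *Let $w_0=w(\mathcal C\cap B_p)$, and let $v\in\mathcal C$ be a unit vector.*

*(a) If $R$ is sign-invariant, then $\|v\|_1\le4w_0$.*

*(b) If $R$ is unitarily invariant and $d=\max\{d_1,d_2\}$, then $\sqrt d\,\|v\|_*\le Cw_0$, where $\|\cdot\|_*$ is the nuclear norm.*

*Proof.* (a) Let $I$ be the support of $\theta^*$. Since $\mathcal K$ is convex and sign-invariant, $\mathcal C$ contains every $v'$ supported on $I$ with $v_j'\theta_j^*\le0$ for all $j$. Testing on such vectors with entries in $\{0,\pm|I|^{-1/2}\}$ gives $w_0\ge\sqrt{|I|/(2\pi)}$. Thus $\|v_I\|_1\le\sqrt{2\pi}\,w_0$.

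The cone is also invariant under sign changes outside $I$. Matching these signs to the Gaussian vector gives $w_0\ge\sqrt{2/\pi}\,\|v_{I^c}\|_1$. Add the two bounds.

(b) Assume $d=d_1\ge2$; the case $d=1$ is covered by (a). Let $r$ be the rank of $\theta^*$. We use that a chi variable with $k$ degrees of freedom has mean at least $\sqrt{2k/\pi}$.

For skew-symmetric $A$, the curve $e^{tA}\theta^*$ stays in $\mathcal K$, so $A\theta^*\in\mathcal C$. These matrices form a subspace of dimension $dr-r(r+1)/2\ge dr/4$. Hence $\sqrt{dr}\le\sqrt{2\pi}\,w_0$. If $r\ge d/2$, then $\|v\|_*\le\sqrt{2r}$ and we are done.

Otherwise, let $\Pi$ project onto the column space of $\theta^*$. Then $\|\Pi v\|_*\le\sqrt r$. Write the singular value decomposition $(I-\Pi)v=\sum_{i\le k}\sigma_ia_ib_i^T$, with $\sigma_i$ decreasing and $k\le d-r$.

Let $\Gamma$ be a standard Gaussian matrix. Choose an orthogonal $O$ that fixes the range of $\Pi$ pointwise and maps the $a_i$ to the Gram–Schmidt vectors of the $(I-\Pi)\Gamma b_i$. Since $O\theta^*=\theta^*$, we have $Ov\in\mathcal C$. Each $\langle Oa_i,\Gamma b_i\rangle$ is a chi variable with $d-r-i+1$ degrees of freedom, and this number is at least $d/4$ for $i\le\lceil k/2\rceil$. Therefore

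$$w_0\ge\mathbb E\langle\Gamma,Ov\rangle\ge\tfrac12\sqrt{d/(2\pi)}\;\|(I-\Pi)v\|_*.$$

Combining this with the bound on $\Pi v$ proves (b). ∎

Set $\epsilon=\delta/(20\chi)$ and $\eta'=\eta/(2T)$. Write $u_t=u(\theta_t)$ and $e_t=X(\theta_t-\theta^*)$ for $t\ge1$, and put $u_0=0$. By Assumption 1, each $\phi_i$ is $\beta$-Lipschitz with $\phi_i(0)=0$.

*Step 1: gradient accuracy.* We show that for each $t\ge1$, except with probability $\eta'$,

$$|\langle g_t-X^T\phi(u_t),v\rangle|\le\epsilon\beta\|u_t\|\|Xv\|\qquad\text{for all }v\in\mathcal C.\tag{15}$$

For $t=0$ this is trivial. Group $t$ is independent of $u_t$, so we condition on $u_t$. If $u_t=0$, all outputs and all $U$ are zero, and we set $g_t=0$. Otherwise apply Lemma 1 to each block, with $\eta_0$ so small that the total failure probability in the group is at most $\eta'/2$. It then suffices to treat the independent vectors $\bar Y_j=X^T\bar z_j$. Let $\sigma^2=50(\Lambda+1)\beta^2\|u_t\|^2/h$.

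For vectors, use an odd number $k\ge4\log(2p/\eta')$ of blocks with $h\ge6400(\Lambda+1)W^2/\epsilon^2$. Each coordinate of $\bar Y_j$ has variance at most $\sigma^2nL_n$. By Chebyshev's inequality and the median bound,

$$\|g_t-X^T\phi(u_t)\|_\infty\le\sigma\sqrt{8nL_n}$$

except with probability $\eta'/2$. Lemma 9(a) gives $\sqrt{nL_n}\|v\|_1\le4W\|Xv\|$ on $\mathcal C$, and (15) follows.

For matrices we use Corollary 3.1 of [Minsker, 2018] in the following form. Let $\bar Y_1,\dots,\bar Y_k$ be i.i.d. with $\|\mathbb E\bar Y\bar Y^T\|_{op}\le s^2$ and $\|\mathbb E\bar Y^T\bar Y\|_{op}\le s^2$. For $a>0$ and $\tau=\sqrt{2a/k}/s$,

$$\Big\|\frac1{k\tau}\sum_j\psi(\tau\bar Y_j)-\mathbb E\bar Y\Big\|_{op}\le s\sqrt{2a/k}$$

except with probability $2(d_1+d_2)e^{-a}$.

Take $h\ge50(\Lambda+1)$. For every matrix $v$, Lemma 1 gives $\mathbb E\langle\bar Y,v\rangle^2\le2\beta^2\|u_t\|^2nL_n\|v\|^2$. Apply this to rank-one matrices and sum over an orthonormal basis of one side. It shows that $s=\beta U\sqrt{2dnL_n}$ is admissible, where $U$ comes from one extra block on which we condition.

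With $a=\log(4(d_1+d_2)/\eta')$, the operator norm error is at most $6\beta\|u_t\|\sqrt{dnL_na/k}$. Lemma 9(b) gives $\sqrt{dnL_n}\|v\|_*\le CW\|Xv\|$ on $\mathcal C$. So $k=\lceil CW^2a/\epsilon^2\rceil$ gives (15).

*Step 2: size of the sketch.* By Assumption 3 and the Sudakov–Fernique inequality, we may take $\omega=W$. Choose $G$ so that (10) holds with $z_0=u^*$, except with probability $\eta/2$.

Let $\mathsf L=\log(2np\chi W/(\delta\eta))$. Then $T=O(\chi\mathsf L)$ and $q,\Lambda=O(\mathsf L)$. In both cases of Step 1, $kh=O(W^2\mathsf L^2/\epsilon^2)$. The total number of rows is $O(\chi^3W^2\mathsf L^5/\delta^2)$.

*Step 3: contraction.* Assume (10) and (15). Optimality of $\theta_{t+1}$, tested against $\theta^*$, gives

$$\beta\langle G(e_{t+1}+u^*),Ge_{t+1}\rangle+\langle c,e_{t+1}\rangle+\langle g_t,\theta_{t+1}-\theta^*\rangle\le0.$$

Apply (10) and (15), substitute $c+\beta u^*=d_n(\theta^*)-\phi(u^*)$ from (5), and divide by $\|e_{t+1}\|$. This yields

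$$\beta(1-\epsilon)\|e_{t+1}\|\le\xi+\|\phi(u_t)-\phi(u^*)\|+\epsilon\beta(\|u^*\|+\|u_t\|).\tag{16}$$

For $t=0$ it follows that

$$\|e_1\|\le2\|u^*\|+2\xi/\beta.\tag{17}$$

For $t\ge1$, let $\Delta=d_n(\theta_t)-d_n(\theta^*)$. Assumption 1 gives $\|\Delta\|^2\le\beta\langle\Delta,e_t\rangle$. By Assumption 2,

$$\|\phi(u_t)-\phi(u^*)\|^2=\|\Delta-\beta e_t\|^2\le\beta^2\|e_t\|^2-\beta\langle\Delta,e_t\rangle\le\beta^2\Big(1-\frac1{2\chi}\Big)^2\|e_t\|^2.\tag{18}$$

Insert this and $\|u_t\|\le\|e_t\|+\|u^*\|$ into (16). Since $\epsilon\le1/(20\chi)$,

$$\|e_{t+1}\|\le\Big(1-\frac1{4\chi}\Big)\|e_t\|+\frac{2\epsilon\|u^*\|+\xi/\beta}{1-\epsilon}.$$

The fixed point of this recursion is at most $\frac\delta2\|u^*\|+5\xi/\alpha$. Together with (17), this proves (7).

With inexact solves, the right side of the optimality inequality becomes $\zeta$. Each step then adds at most $\sqrt{\zeta/(\beta(1-\epsilon))}$, and the geometric sum is at most $5\chi\sqrt{\zeta/\beta}$. ∎

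*Proof of Proposition 7.* Given $u_t$, Lemma 8 applied to $G_t$ with $z_0=\phi(u_t)$ yields (15), because $\|\phi(u_t)\|\le\beta\|u_t\|$. Step 3 uses only (10), (15) and Assumptions 1 and 2. ∎

### A.4 Proofs of Theorem 3 and Corollary 4

Set $\epsilon=\gamma^2/128=2^{-15}/\chi$. Except with probability $\eta/2$, (10) holds with $z_0=u^*$, and the separate block gives $\|u_1\|\le U\le3\|u_1\|$. We work on this event.

For $\theta\in\mathcal K$, write $e=X(\theta-\theta^*)$. Integrating Assumptions 1 and 2 along the segment from $\theta^*$ gives

$$\tfrac\alpha2\|e\|^2-\xi\|e\|\le F(\theta)-F(\theta^*)\le\tfrac\beta2\|e\|^2+\xi\|e\|.\tag{19}$$

*Step 1: initialization.* Inequality (16) with $t=0$, and inequalities (17) and (18), apply to $\theta_1$. By (18),

$$\|\phi(u^*)\|\le\beta\big(1-\tfrac1{2\chi}\big)\|e_1\|+\beta\|u_1\|.$$

Substituting this and $\|u^*\|\le\|e_1\|+\|u_1\|$ into (16) gives $0.4\alpha\|e_1\|\le\xi+1.05\beta\|u_1\|$. Using also (17), we obtain

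$$\|e_1\|\le\max\{r_1,5\xi/\alpha\},\qquad r_1\le54\chi\|u^*\|+36\xi/\alpha.\tag{20}$$

If $r_1=0$, we are done. Otherwise put $\bar r=\max\{\delta\|u^*\|/6,\,16\xi/\alpha\}$.

*Step 2: one stage.* Condition on the past, and suppose that $r=r_t\ge\bar r$ and $\|e_t\|\le r$. We show that $\|e_{t+1}\|\le r/2$ except with probability $\eta/(2T)$.

By (10), the set searched at stage $t$ contains $\theta^*$, and all its points have $\|e\|\le4r$. For two such points, (10) also gives

$$\big|\,\|\theta-\theta'\|_G^2-\|X(\theta-\theta')\|^2\big|\le64\epsilon r^2=\gamma^2r^2/2.$$

So $X(N_t-\theta^*)$ is a $\gamma r/\sqrt2$-separated subset of $4r(X\mathcal C\cap B_n)$. Since $w(X\mathcal C\cap B_n)\le\omega+1$, Sudakov's inequality gives $\log|N_t|\le C\chi\omega^2$.

Fix $\theta=\theta_t+v\in N_t$. Then $\|Xv\|\le5r$. On the segment from $\theta_t$ to $\theta$ we have $\|u(\cdot)\|\le\|u^*\|+4r\le10r/\delta$. By (5),

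$$F(\theta)-F(\theta_t)=\langle\mu,v\rangle+\int_0^1\langle f(u_t+sXv),Xv\rangle\,ds.$$

The integrand is $25\beta r^2$-Lipschitz, so its $J$-point Riemann sum has error at most $\alpha r^2/128$.

Apply Lemma 1 to one block at each of the $J$ nodes, with $\eta_0=1/(16J)$ and $h\ge C(\Lambda+1)\chi^2/\delta^2$. With $\bar z$ in place of $z$, Minkowski's inequality bounds the root mean square error of the block's average, relative to the Riemann sum, by

$$\sqrt{50(\Lambda+1)/h}\;\beta\cdot\frac{10r}\delta\cdot5r\le\frac{\alpha r^2}{512}.$$

By Chebyshev's inequality, the block estimates the integral within $\alpha r^2/64$, except with probability $\frac1{16}+\frac1{16}$. Take an odd number $k\ge C(\chi\omega^2+\log(2T/\eta))$ of blocks. The median bound and a union bound then give, except with probability $\eta/(2T)$,

$$|D_t(\theta)-F(\theta)+F(\theta_t)|\le\alpha r^2/64\qquad\text{for all }\theta\in N_t.$$

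By maximality, some $\theta'\in N_t$ has $\|\theta'-\theta^*\|_G\le\gamma r$, and hence $\|X(\theta'-\theta^*)\|\le2\gamma r$. Comparing $\theta_{t+1}$ with $\theta'$, and using (19) and $\xi\le\alpha r/16$,

$$F(\theta_{t+1})-F(\theta^*)\le2\beta\gamma^2r^2+2\gamma r\xi+\frac{\alpha r^2}{32}\le\frac{3\alpha r^2}{64}.$$

If $\|e_{t+1}\|>r/2$, then (19) makes the left side larger than $3\alpha r^2/32$, a contradiction.

*Step 3: all stages.* Let $t_0$ be the first index with $r_{t_0}<\bar r$, if there is one. By (20), Step 2 and induction, $\|e_t\|\le r_t$ for $t<t_0$, and $\|e_{t_0}\|\le\bar r$. The later moves have total $\|\cdot\|_G$-length at most $4r_{t_0}<4\bar r$. So (10) gives $\|e_t\|\le6\bar r$ for $t\ge t_0$. Hence $\|e_t\|\le\max\{2^{1-t}r_1,6\bar r\}$, which with (20) implies (8).

Finally, let $\mathsf L=\log(2n\chi\omega/(\delta\eta))$. We have $T,q,\Lambda=O(\mathsf L)$, $k=O(\chi\omega^2\mathsf L)$ and $h=O(\chi^2\mathsf L/\delta^2)$. The total number of rows, including $G$, is $O(\chi^3\omega^2\mathsf L^5/\delta^2)$. ∎

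*Proof of Corollary 4.* Let $\theta^{(j)}$ be the output of run $j$. Use the next copy of the sketch with center $b=X\theta^{(j)}$, which is independent of that copy. Then $Sb=(SX)\theta^{(j)}$, and one pass provides $b$ and $\mu=\nabla F(\theta^{(j)})$. The theorem gives

$$\|X(\theta^{(j+1)}-\theta^*)\|\le\delta\|X(\theta^{(j)}-\theta^*)\|+96\xi/\alpha.$$

Iterate, using $\delta\le1/2$. ∎

### A.5 Proofs of Propositions 5 and 6

*Proof of Proposition 5.* By Lemma 4.10 of [Massart, 2007], there are $N$ binary vectors of weight $s$ with mutual Hamming distance above $s/2$ and $\log N\ge0.2\,s\log(p/s)$. Scale them to have Euclidean norm $3\delta$. They have equal $L_1$ norms, and their mutual distances lie in $(2\delta,3\sqrt2\,\delta]$.

Condition on $S$. We may assume that its rows are orthonormal; complete them by $S_\perp$ to an orthogonal matrix. Then $(SX,Sy)$ consists of $m$ independent samples from the model. The remaining observation $S_\perp y\sim\mathcal N(0,(1+9\delta^2)I)$ is independent of these and has the same law under all $N$ hypotheses.

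Each pairwise Kullback–Leibler divergence is therefore $m\|\theta-\theta'\|^2/2\le9m\delta^2$. By Fano's inequality, the average probability of an error above $\delta$ is at least $1-(9m\delta^2+\log2)/\log N\ge1/2$. ∎

*Proof of Proposition 6.* Let $\varrho=\alpha/\beta\le1/8$. Choose a vertex $x$ of the polytope $\{x\in[-1,1]^n:S\operatorname{diag}(x)u=0\}$. All but at most $m$ of its coordinates equal $\pm1$.

The matrices $D_0=\frac{1+\varrho}2I_n$ and $D_\pm=D_0\pm\frac{1-\varrho}2\operatorname{diag}(x)$ are admissible in (9), and $SD_\pm u=SD_0u$. Applying (9) to all three gives

$$\frac{(1-\varrho)^2}2\sum_ix_i^2u_i^2=\|D_+u\|^2+\|D_-u\|^2-2\|D_0u\|^2\le\frac{4\varrho}3.$$

So $\sum_ix_i^2u_i^2\le64/147<1/2$. The at most $m$ coordinates with $|x_i|<1$ therefore carry more than half of $\|u\|^2$, and $m\|u\|_\infty^2>1/2$. ∎

## References

[Birgé, 1983] L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 65, 1983.

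[Braverman and Ostrovsky, 2010] V. Braverman and R. Ostrovsky. Recursive sketching for frequency moments. arXiv:1011.2571, 2010.

[Chandrasekaran *et al.*, 2012] V. Chandrasekaran, B. Recht, P. Parrilo, and A. Willsky. The convex geometry of linear inverse problems. *Foundations of Computational Mathematics*, 12(6), 2012.

[Charikar *et al.*, 2004] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *Theoretical Computer Science*, 312(1), 2004.

[Giles, 2008] M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56(3), 2008.

[Gu and Banerjee, 2019] Q. Gu and A. Banerjee. Sketched iterative algorithms for structured generalized linear models. In *IJCAI*, pages 2392–2398, 2019.

[Indyk and Woodruff, 2005] P. Indyk and D. Woodruff. Optimal approximations of the frequency moments of data streams. In *STOC*, 2005.

[Jambulapati *et al.*, 2024] A. Jambulapati, J. Lee, Y. Liu, and A. Sidford. Sparsifying generalized linear models. In *STOC*, 2024.

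[Liaw *et al.*, 2017] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, 2017. arXiv:1603.00897.

[Lugosi and Mendelson, 2020] G. Lugosi and S. Mendelson. Risk minimization by median-of-means tournaments. *Journal of the European Mathematical Society*, 22(3), 2020.

[Mahabadi *et al.*, 2022] S. Mahabadi, D. Woodruff, and S. Zhou. Adaptive sketches for robust regression with importance sampling. arXiv:2207.07822, 2022.

[Mai *et al.*, 2023] T. Mai, A. Munteanu, C. Musco, A. Rao, C. Schwiegelshohn, and D. Woodruff. Optimal sketching bounds for sparse linear regression. In *AISTATS*, 2023.

[Massart, 2007] P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.

[Minsker, 2018] S. Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *The Annals of Statistics*, 46(6A), 2018. arXiv:1605.07129.

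[Munteanu and Omlor, 2024] A. Munteanu and S. Omlor. Turnstile $\ell_p$ leverage score sampling with applications. In *ICML*, 2024.

[Munteanu *et al.*, 2021] A. Munteanu, S. Omlor, and D. Woodruff. Oblivious sketching for logistic regression. In *ICML*, 2021.

[Munteanu *et al.*, 2023] A. Munteanu, S. Omlor, and D. Woodruff. Almost linear constant-factor sketching for $\ell_1$ and logistic regression. In *ICLR*, 2023.

[Neykov, 2023] M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Transactions on Information Theory*, 69(2), 2023.

[Pilanci and Wainwright, 2015] M. Pilanci and M. Wainwright. Randomized sketches of convex programs with sharp guarantees. *IEEE Transactions on Information Theory*, 61(9), 2015.

[Pilanci and Wainwright, 2016] M. Pilanci and M. Wainwright. Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares. *JMLR*, 17, 2016.

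[Pilanci and Wainwright, 2017] M. Pilanci and M. Wainwright. Newton sketch: A near linear-time optimization algorithm with linear-quadratic convergence. *SIAM Journal on Optimization*, 27(1), 2017.

[Tang *et al.*, 2017] J. Tang, M. Golbabaee, and M. Davies. Gradient projection iterative sketch for large-scale constrained least-squares. In *ICML*, 2017.

[Vershynin, 2018] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
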